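\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newcommand{\iou}{\operatorname{IoU}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Sharp Click Threshold for Conformal Instance Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal instance segmentation returns a list of masks, one of which is likely to have high Intersection-over-Union (IoU) with the true object. Existing methods choose this list among the masks that a given model happens to produce. They leave open how to train a model so that a short valid list is found whenever one exists. We show that pixelwise cross-entropy with simulated clicks and an area prompt does this, and we determine how many clicks it takes. Suppose that unknown lists of $s$ masks reach IoU $\sigma$, and that the target is $\tau<\sigma$. There is a sharp threshold at $(\log s)/C(\sigma,\tau)$ clicks, for an explicit constant $C$. Above it, every model with small excess loss can be decoded into $\mathrm{poly}(s)$ masks with nearly the same coverage, in time linear in the number $N$ of pixels. Below it, there are models with vanishing excess loss for which every decoder needs $e^{\Omega(N)}$ masks. With a constant factor more clicks, we obtain conformal sets with finite-sample coverage whose expected size matches the best of all list predictors held to slightly stricter targets. The guarantees assume nothing about object shapes or dependence between pixels.
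\end{abstract}

\section{INTRODUCTION}

An image and a query pixel often do not determine an object. Two adjacent regions may be one field or two, for example. \citet{lu} call this \emph{structural uncertainty} and represent it by a list of alternative masks. They sweep a parameter of a segmentation model and use set cover to select a few values, so that some resulting mask has IoU above $\tau$ with probability $1-\alpha$.

This works only if the sweep contains the right masks, and even a perfect probability map does not ensure that. Suppose the object is equally likely to be either of two large regions of equal area that share only the query pixel. Every threshold of the exact map has IoU at most about $1/2$, although a list of two masks is always right. \citet{lu} accordingly leave open how to train models for mask diversity, what to do when no useful parameter exists, and how to make the construction scale.

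We answer these questions using models that accept clicks. During training, the model is told the area of the object and up to $r-1$ random pixels inside it, and predicts the mask under pixelwise cross-entropy. At test time nobody supplies these prompts. The model draws \emph{virtual} prompts from its own predictions, and the list is computed from them. We compare this list with the best list of $s$ \emph{arbitrary} masks, chosen with full knowledge of the data distribution.

Our contributions are as follows.
\begin{enumerate}
\item We find the number of clicks at which small training loss starts to imply short valid lists (Theorem~\ref{thm:main}). It is $(1+o(1))(\log s)/C(\sigma,\tau)$, with $C$ given in \eqref{eq:C}. Across this threshold, the required list size falls from exponential in the number of pixels to polynomial in $s$ and independent of the number of pixels.
\item With $O(\eps^{-2}\log s)$ clicks, where $\eps=\sigma-\tau$, we construct conformal sets with finite-sample coverage that match the expected size of the best list predictor (Theorem~\ref{thm:size}). A version that runs in time linear in the number of pixels returns $O(s/\eps)$ masks (Proposition~\ref{prop:fast}).
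\item We show that the order $\eps^{-2}\log s$ is still necessary when clicks are drawn adaptively from error regions, as in the training of Segment Anything (Proposition~\ref{prop:adaptive}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Conformal prediction}
\citet{davenport} and \citet{mossina} calibrate margins around one predicted mask. \citet{lu} introduce lists with an IoU guarantee and minimize their size within a fixed parameter grid. Optimal set size is well understood for classification \citep{sadinle}. In high dimensions, \citet{gao} compete in volume with unions of Euclidean balls, using a number of samples polynomial in the dimension. To our knowledge, no earlier segmentation method is guaranteed to compete with arbitrary lists. Our final calibration of the IoU level follows \citet{lu} and uses the usual rank argument \citep{vovk}.

\paragraph{Losses for IoU}
Consistency results have concerned a single mask. \citet{daili} assume conditionally independent pixels. Without that assumption, \citet{zhang} shows that an exactly calibrated convex surrogate needs at least $2^{N-1}$ outputs. That paper also gives approximate surrogates, whose decoders either may search all $2^N$ masks or have a constant regret floor. We treat lists, use $O(N)$ outputs per forward pass, and decode in time linear in $N$ for every fixed IoU slack. Conditioning marginals on the size of the true set is an idea from F-measure maximization \citep{waegeman}.

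\paragraph{Diverse and interactive segmentation}
Multiple output heads \citep{guzman} and latent variables \citep{kohl} are common sources of diversity. Training with simulated clicks is standard \citep{kirillov}, and \citet{samaug} sample additional clicks from a model's own prediction. These works do not relate the number of clicks to the size of a valid list.

\paragraph{Mixtures and information theory}
Clicks from a random object form a \emph{snapshot} of a mixture in the sense of \citet{rabani} and \citet{li}. \citet{ahdritz} use snapshots to decompose predictive uncertainty. Identifying a mixture of $s$ components takes snapshots of length $2s-1$, whereas our covering problem takes logarithmic length. Our upper bounds use exponential weights \citep{littlestone}, Maurey's sampling argument \citep{pisier}, composite online gradient descent \citep{duchi}, and enumeration of small subsamples as for core-sets \citep{badoiu}. Our lower bound is a random-coding argument of the kind used for channel resolvability \citep{han}. The two bounds meet because of a new inequality for a single pixel, Lemma~\ref{lem:pixel}.

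\section{METHOD}

\subsection{Setting}

We use the following notation. Logarithms are natural, and $\kl$ is the divergence between Bernoulli distributions.
\begin{itemize}
\item The input $X$ is an image with a query pixel, and ranges over an infinite set. The object $Y$ is a nonempty subset of a set $\Omega$ of $N$ pixels. The law $\PP$ of $(X,Y)$ is arbitrary.
\item Masks are identified with indicator vectors. A \emph{soft mask} is a vector $y\in[0,1]^\Omega$, with area $|y|=\sum_z y(z)$.
\item For a list $L$, let $\iou(Y,L)=\max_{M\in L}|Y\cap M|/|Y\cup M|$, with value $0$ if $L$ is empty.
\item We fix $0<\tau<\sigma<1$ and put $\eps=\sigma-\tau$, $\kappa=\tau/(1+\tau)$ and $\nu=\sigma/(1+\sigma)$.
\end{itemize}
Our benchmark is
\[
\opt_s=\max_{L^*}\ \PP\big(\iou(Y,L^*(X))\ge\sigma\big),
\]
where $L^*$ ranges over all measurable maps from inputs to lists of at most $s$ masks.

\paragraph{Click models}
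Let $A=|Y|$. Given $(X,Y)$, let the clicks $Z_1,\dots,Z_r$ be independent and uniform on $Y$. A \emph{click model} $g$ outputs a distribution $\pi(\cdot\mid X)$ on areas and soft masks $g_t=g(X,A,Z_1,\dots,Z_{t-1})$ with $|g_t|=A$. Its training loss is
\[
\frac1r\,\E\Big[-\log\pi(A\mid X)-\sum_{t=1}^r\frac1A\Big(\sum_{z\in Y}\log g_t(z)+\sum_{z\notin Y}\log(1-g_t(z))\Big)\Big].
\]
The condition $|g_t|=A$ is enforced by adding one constant to all logits. This never increases the loss, since it is the optimal such shift. The loss is minimized by the true law of $A$ given $X$ and by $p_t=\E[Y\mid X,A,Z_1,\dots,Z_{t-1}]$. The \emph{excess loss} is therefore
\begin{equation}\label{eq:Delta}
\Delta=\frac1r\,\E\Big[\KL\big(\PP_{A\mid X}\,\|\,\pi(\cdot\mid X)\big)+\sum_{t=1}^r\frac1A\sum_z\kl\big(p_t(z)\,\|\,g_t(z)\big)\Big].
\end{equation}
We regard the trained model as fixed. A \emph{decoder} is a randomized procedure that turns $g$ and $X$, and possibly a labeled IID sample, into a list $\Lambda$. Its \emph{coverage} is $\PP(\iou(Y,\Lambda)>\tau)$.

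\paragraph{Virtual clicks}
Let $P_x$ be the law of the trajectory $(A,Z_1,\dots,Z_r)$ given $X=x$. A \emph{virtual trajectory} draws $A\sim\pi(\cdot\mid x)$ and then $Z_t\sim g_t/A$ for $t=1,\dots,r$. Its law $Q_x$ depends only on the model.

\paragraph{A linear form of IoU}
For soft masks $m$ and $y\ne0$, define a score and its estimate from a trajectory:
\[
G(m;y)=\frac1{|y|}\sum_z m(z)\,(y(z)-\kappa),\qquad
\widehat G(m)=\frac1r\sum_{t=1}^r m(Z_t)-\frac{\kappa|m|}{A}.
\]
For a mask $M$, the condition $\iou(Y,M)\ge\sigma$ is equivalent to $|Y\cap M|\ge\nu(|Y|+|M|)$, and it forces $\sigma\le|M|/|Y|\le1/\sigma$. Since $(\nu-\kappa)(1+\sigma)=\eps/(1+\tau)$, we get
\begin{equation}\label{eq:lin}
\iou(Y,M)>\tau\iff G(M;Y)>\kappa,\qquad
\iou(Y,M)\ge\sigma\implies G(M;Y)\ge\kappa+\eps/2 .
\end{equation}

\subsection{Conformal Sets of Optimal Size}

Say that a list \emph{fits} a trajectory if one of its masks has $\widehat G(M)\ge\kappa+\eps/4$. Algorithm~\ref{alg:size} finds the shortest lists that fit enough virtual trajectories. It can spend more masks on ambiguous inputs. Labels enter only in the last step, so the calibration data need not be split.

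\begin{algorithm}[h]
\caption{Conformal sets from virtual clicks}\label{alg:size}
\textbf{Input:} calibration data $(X_i,Y_i)_{i\le n}$, test input $X_{n+1}$, model $g$, cap $s$, and $\alpha,\delta\in(0,1)$.
\begin{enumerate}
\item Choose lists $L_1,\dots,L_{n+1}$ of at most $s$ masks each, minimizing $\sum_i|L_i|$ subject to
\[
\frac1{n+1}\sum_{i=1}^{n+1}Q_{X_i}(L_i\text{ fits})\ge1-\alpha+4\delta .
\]
Break ties uniformly at random. If the problem is infeasible, let all lists be empty.
\item Let $\hat\tau$ be the $\lfloor\alpha(n+1)\rfloor$-th smallest of $\iou(Y_i,L_i)$, $i\le n$, or $0$ if that index is $0$.
\end{enumerate}
\textbf{Output:} $L_{n+1}$ and $\hat\tau$.
\end{algorithm}

\begin{theorem}\label{thm:size}
Let $(X_i,Y_i)_{i\le n+1}$ be IID. For every model,
\[
\PP\big(\iou(Y_{n+1},L_{n+1})\ge\hat\tau\big)\ge1-\alpha .
\]
Suppose also that $r\ge8\eps^{-2}\log(s/\delta)$ and $r\Delta\le2\delta^2$. If $L^*$ is any predictor of at most $s$ masks with $\PP(\iou(Y,L^*(X))\ge\sigma)\ge1-\alpha+7\delta$, then
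\[
\PP(\hat\tau>\tau)\ge1-3e^{-n\delta^2/2}
\qquad\text{and}\qquad
\E|L_{n+1}|\le\E|L^*(X)|+se^{-2n\delta^2}.
\]
\end{theorem}

The number of pixels appears in none of these conditions. All proofs are in the Supplementary Material.

\subsection{Decoding in Linear Time}

Algorithm~\ref{alg:size} optimizes over all masks. Algorithm~\ref{alg:cand} replaces them by a family whose size does not depend on $N$. It combines a few predicted soft masks at a time, because a mask that covers many plausible objects need not resemble any one prediction.

\begin{algorithm}[h]
\caption{Candidate masks $\cB(S)$}\label{alg:cand}
\textbf{Input:} a finite set $S$ of soft masks, and a step size $\beta$ with $1/\beta$ an integer.

For each sequence $y^1,\dots,y^k$ in $S$ of length $0\le k\le K_\beta:=\lfloor1/(\kappa\beta^2)\rfloor$:
\begin{enumerate}
\item Start from $m=0$. For $i=1,\dots,k$, replace $m$ by $m+\beta(y^i-\kappa)$, clipped to $[0,1]$ in each pixel.
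\item Output the level sets $\{z:m(z)\ge j\beta\}$ for $j=1,\dots,1/\beta$.
\end{enumerate}
\end{algorithm}

There are at most $(|S|+1)^{K_\beta}/\beta$ candidates. Greedy selection among them gives the following.

\begin{proposition}\label{prop:fast}
Let $0<\delta\le1/e$, $\beta=1/\lceil14/\eps\rceil$, $k=\lceil(s/\beta+1)\log(1/\delta)\rceil$ and $r\ge\log(k/\delta)/(2\beta^2)$. There is a decoder that returns at most $k$ masks and has coverage at least $\opt_s-9\delta-\sqrt{2r\Delta}$. It uses $r(s/\delta)^c$ forward passes and $Nr(s/\delta)^c$ further operations, where $c$ depends only on $\sigma$ and $\tau$.
\end{proposition}

The last step of Algorithm~\ref{alg:size} can be applied to these lists as well, with the same finite-sample coverage.

\section{THE CLICK THRESHOLD}

Put $\rho_0=(\sigma-\tau)/(1-\tau)$ and define
\begin{equation}\label{eq:C}
C=C(\sigma,\tau)=(1-\tau)\min_{\rho_0\le\rho\le1}\kl(\rho\,\|\,\theta_\rho),
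\qquad
\theta_\rho=\kappa\Big(\rho_0+\frac{\rho-\rho_0}{\nu}\Big).
\end{equation}
Since $0<\theta_\rho<\rho$, this constant is positive and finite. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is $c=c(\sigma,\tau,\gamma)$ such that the following hold for all $s\ge2$.
\begin{enumerate}
\item[(a)] Let $r\ge(1+\gamma)(\log s)/C$. There is a decoder that, for every $N$, every distribution and every model, has coverage at least
\[
\opt_s-c\sqrt\Delta-ce^{-r/c}.
\]
It uses no labeled data, at most $e^{cr}$ forward passes and at most $Ne^{cr}$ further operations, and it returns at most $e^{cr}$ masks. For the least such $r$, the quantity $e^{cr}$ is polynomial in $s$.
\item[(b)] Let $1\le r\le(1-\gamma)(\log s)/C$. For all sufficiently large $N$ there is a model with the following property. For every decoder that uses any fixed number of labeled examples and returns at most $e^{N/c}$ masks, there is a distribution with
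\[
\opt_s=1,\qquad \Delta\le cs^{-1/c},\qquad \text{coverage}\le ce^{-N/c}.
\]
\end{enumerate}
\end{theorem}

The decoder in (a) is Algorithm~\ref{alg:cand}, applied to the soft masks met along virtual trajectories. It needs only the \emph{average} excess loss per click to be small, and the accuracy required depends on neither $s$ nor $N$.

\paragraph{The value of the constant}
As $\sigma\to1$, we have $C\to(1-\tau)\log(1+1/\tau)$. In this limit, with $\tau=0.7$, each doubling of $s$ raises the threshold by about $2.6$ clicks. As $\eps\to0$ with $\tau$ fixed,
\[
C\sim\frac{2\eps^2}{\tau(1-\tau)(1+\tau)^2}.
\]
To see this, expand $\kl$ to second order in $\rho-\theta_\rho=\eps(\rho+\tau(1-\rho))/(\sigma(1-\tau^2))$. Then use $(\rho+\tau(1-\rho))^2\ge4\tau\rho(1-\rho)$, with equality at $\rho=\kappa$. Thus the number of clicks in Theorem~\ref{thm:size} has the optimal order in both $s$ and $\eps$.

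\paragraph{Where the constant comes from}
In the hardest case, a fraction $\tau$ of the object is a known core. Every other pixel has probability $\kappa$, exactly the level at which including it neither helps nor hurts. Each of the $s$ alternatives adds a fraction $\theta_\rho$ of these uncertain pixels to the core, and the correct alternative captures a fraction $\rho$ of the clicks that land among them. One click then carries $(1-\tau)\kl(\rho\|\theta_\rho)$ nats about which alternative is correct. Until the total reaches $\log s$, the loss barely rewards a model for knowing the alternatives. Part (a) shows that no distribution is harder.

\paragraph{Adaptive clicks}
An \emph{adaptive sampler} chooses, in each round, a region $U$ and a mask $M$ based on the input, the area, the model and the earlier clicks. It reports a uniformly random pixel of $U$ on which $Y$ and $M$ disagree, with its label, or reports that there is none. This includes positive clicks, negative clicks, single-pixel queries and the error-region point sampler of \citet{kirillov}. Define $\Delta$ by \eqref{eq:Delta}, with $p_t$ conditioned on these prompts.

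\begin{proposition}\label{prop:adaptive}
For each $\tau$ there is $c_\tau$ such that, if $\eps\le1/c_\tau$ and $1\le r\le(\log s)/(c_\tau\eps^2)$, the conclusion of Theorem~\ref{thm:main}(b) holds for every adaptive sampler, with $c=c(\sigma,\tau)$.
\end{proposition}

\section{DISCUSSION}

Mask diversity does not require a loss designed for diversity, or an accurate joint model of all pixels. Pixelwise cross-entropy suffices once training uses enough clicks, and the number needed is set by the logarithm of the number of alternatives. Virtual clicks then take the place of the tunable parameter.

Several limitations remain. Our theorems convert small excess loss into short lists, and do not say how much data a given network needs to reach that loss. The polynomials in our running times have large degree, and we report no experiments. The lower bounds use irregular masks and an excess loss that is small but positive. Finally, the threshold is sharp for polynomial list size, while we prove optimal size only a constant factor above it. We do not know the exact constant for optimal size.

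\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Helpful Lemmas}

We use Hoeffding's inequality in the following form \citep{hoeffding}. An average of $r$ martingale differences, each confined given the past to an interval of length $1$, is at least $w$ with probability at most $e^{-2rw^2}$. The same bound holds for the centered average of $r$ draws without replacement from numbers in $[0,1]$.

\begin{lemma}\label{lem:loss}
Let $d(x)$ be the total variation distance between $P_x$ and $Q_x$, and let $d_t$ be that between $p_t/A$ and $g_t/A$. Under the true law,
\[
\E\KL(P_X\|Q_X)\le r\Delta,\qquad
\E\,d(X)\le\sqrt{r\Delta/2},\qquad
\E\,\frac1r\sum_td_t\le\sqrt{\Delta/2}.
\]
Moreover, $|G(M;p_t)-G(M;g_t)|\le d_t$ for every mask $M$.
\end{lemma}

\begin{proof}
Given $X$, $A$ and the earlier clicks, $Z_t$ has law $p_t/A$. Since $|p_t|=|g_t|$, the log-sum inequality gives $\sum_z(1-p_t(z))\log\frac{1-p_t(z)}{1-g_t(z)}\ge0$. Hence $\KL(p_t/A\,\|\,g_t/A)\le A^{-1}\sum_z\kl(p_t(z)\|g_t(z))$. The three bounds follow from \eqref{eq:Delta}, the chain rule, and the inequalities of Pinsker and Jensen. The last claim is immediate from the definition of $G$.
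\end{proof}

The next lemma says that Algorithm~\ref{alg:cand} competes with any small unknown family of masks.

\begin{lemma}\label{lem:cand}
Let $y,y^1,\dots,y^n$ be IID nonzero soft masks, and let $\cV$ be a fixed nonempty family of masks. There is a random $\Lambda_0\subseteq\cB(\{y^1,\dots,y^n\})$, independent of $y$, with $|\Lambda_0|\le|\cV|/\beta+1$ and
\[
\PP\Big(\max_{B\in\Lambda_0}G(B;y)<\max_{V\in\cV}G(V;y)-2\beta\Big)\le\frac{K_\beta|\cV|}{n}.
\]
\end{lemma}

\begin{proof}
Keep a soft mask $m_V$ for each $V\in\cV$, initially $0$, and process the samples in order. For $y^i$, let $V$ be the first maximizer of $G(\cdot\,;y^i)$ in $\cV$. Call $y^i$ a \emph{mistake} if $G(V;y^i)\ge0$ and $G(m_V;y^i)<G(V;y^i)-\beta$. On a mistake, update $m_V$ with $y^i$ as in Algorithm~\ref{alg:cand}.

Consider an update from $m$ to $m'$. Clipping is projection onto $[0,1]$, so in each pixel
\[
\beta(y^i-\kappa)(V-m')\le(m'-m)(V-m')=\tfrac12\big[(V-m)^2-(V-m')^2-(m'-m)^2\big].
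\]
Also $\beta y^i(m'-m)\le\frac12\beta^2y^i+\frac12(m'-m)^2$. Together these give
\[
\beta(y^i-\kappa)(V-m)\le\tfrac12\big[(V-m)^2-(V-m')^2\big]+\tfrac12\beta^2y^i-\beta\kappa(m'-m).
\]
Suppose $V$ has $k\ge1$ mistakes, of total area $a$. Sum over pixels and over these mistakes. The left side exceeds $\beta^2a$, and the right side telescopes to at most $|V|/2+\beta^2a/2$. So $\beta^2a<|V|$. Since $G(V;y^i)\ge0$ implies $|y^i|\ge\kappa|V|$, we have $a\ge k\kappa|V|$, and therefore $k\le K_\beta$.

Stop just before a uniformly random sample. Let $\Lambda_0$ consist of the empty mask and the level sets of the current $m_V$, all of which are candidates. The fresh sample $y$ would be a mistake with probability at most $K_\beta|\cV|/n$. Suppose it is not, and let $V$ be its maximizer. If $G(V;y)<0$, the empty mask does better than $V$. Otherwise $G(m_V;y)\ge G(V;y)-\beta$. The average of the level sets of $m_V$ is $m_V$ rounded down to multiples of $\beta$, and this rounding lowers $G$ by at most $\beta$. By linearity, some level set has score at least $G(V;y)-2\beta$.
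\end{proof}

For $\rho\in[\rho_0,1)$, write $\theta=\theta_\rho$ and define
\begin{equation}\label{eq:uv}
v=\frac{\kappa\rho}{\theta},\qquad u=\frac{\kappa(1-\rho)}{1-\theta}.
\end{equation}
Then $0<u<\kappa<v\le1$ and $\theta v+(1-\theta)u=\kappa$.

\begin{lemma}\label{lem:pixel}
There are constants $\eta,H,\lambda>0$ and $D\ge0$, and a concave nondecreasing Lipschitz function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$, such that
\begin{equation}\label{eq:dual}
\nu\eta\ge H,\qquad \sigma(\eta-H)-\lambda\kappa-D\ge C,
\end{equation}
and for all $y,q\in[0,1]$,
\begin{equation}\label{eq:pixel}
y\log\big(1+(e^\eta-1)q\big)\le Hq+\lambda\psi(q)(y-\kappa)+Dy.
\end{equation}
\end{lemma}

\begin{proof}
Set $\eta=\log(v/u)$, $H=v-u$ and $D=\log(\kappa/u)-1+u/\kappa\ge0$. The function $\nu\eta-H$ is continuous in $\rho$ and tends to $\infty$ as $\rho\to1$. Take $\rho=\rho_0$ if it is nonnegative there, and take a zero of it otherwise. In both cases $\nu\eta\ge H$ and $(\rho-\rho_0)(\eta-H/\nu)=0$.

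We have $\kl(\rho\|\theta)=\rho\eta-\log(\kappa/u)$ and $1-u/\kappa=\theta H/\kappa$. Using the definition of $\theta_\rho$,
\[
\kl(\rho\|\theta)=\rho\eta-\frac{\theta H}{\kappa}-D
=\rho_0(\eta-H)-D+(\rho-\rho_0)\Big(\eta-\frac H\nu\Big)
=\rho_0(\eta-H)-D.
\]
This is positive, so $\eta-H>D$. Put $\lambda=(\eta-H-D)/(1-\kappa)>0$. Since $\kappa/(1-\kappa)=\tau$,
\[
\sigma(\eta-H)-\lambda\kappa-D=(\sigma-\tau)(\eta-H)-(1-\tau)D=(1-\tau)\kl(\rho\|\theta)\ge C.
\]

Let $\psi(q)=\min\{1,Hq/(\lambda\kappa)\}$. Both sides of \eqref{eq:pixel} are affine in $y$, so it suffices to check $y\in\{0,1\}$. For $y=0$ it says $\lambda\kappa\psi(q)\le Hq$, which holds. For $y=1$, put $p=u+Hq\in[u,v]$. The claim becomes
\[
\log(p/u)-(p-u)\le\lambda(1-\kappa)\psi(q)+D.
\]
If $\psi(q)<1$, this reads $\log(p/u)-(p-u)/\kappa\le D$. Here the left side is maximized at $p=\kappa$, where it equals $D$. If $\psi(q)=1$, it reads $\log(p/u)-(p-u)\le\eta-H$. Here the left side increases on $(0,1]$ and equals $\eta-H$ at $p=v$.
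\end{proof}

A \emph{$K$-vote} of a list $L$ is the set of pixels that lie in at least $i$ of $M_1,\dots,M_K$, where $M_1,\dots,M_K\in L$ may repeat and $1\le i\le K+1$. There are at most $(K+1)|L|^K$ votes. The next lemma shows that, above the threshold, the clicks reveal enough to make some vote good under the posterior.

\begin{lemma}\label{lem:vote}
There are positive integers $K$ and $1/\beta$ and a constant $c$, depending only on $\sigma,\tau,\gamma$, with the following property. Let $r\ge(1+\gamma)(\log s)/C$. Let $L$ be a nonempty list of at most $s$ masks, let $\cV$ be its $K$-votes, and put $\Gamma_t=\max_{V\in\cV}G(V;p_t)$ and $\bar\Gamma=r^{-1}\sum_t\Gamma_t$. Then for every $x$,
\[
\PP\big(\iou(Y,L)\ge\sigma\ \text{ and }\ \bar\Gamma<\kappa+7\beta\ \big|\ X=x\big)\le ce^{-r/c}.
\]
\end{lemma}

\begin{proof}
Condition also on $A=a$. Let $w>0$ be a small constant, fixed at the end. Choose $K$ with $\operatorname{Lip}(\psi)/(2\sqrt K)\le w$.

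\emph{Step 1: from averages to votes.}
Let $q$ be a convex combination of masks in $L$, and let $\hat q$ be the average of $K$ independent draws with the same weights. In each pixel, concavity and the bound $\E|\hat q(z)-q(z)|\le1/(2\sqrt K)$ give
\[
\psi(q(z))-w\le\E\,\psi(\hat q(z))\le\psi(q(z)).
\]
Use the lower bound on the positive term of $G$ and the upper bound on the negative term. This gives $\E\,G(\psi\circ\hat q;p_t)\ge G(\psi\circ q;p_t)-w$, with the expectation over $\hat q$ only. The soft mask $\psi\circ\hat q$ is the average of the sets $\{\psi\circ\hat q>h\}$ over $h\in(0,1)$, and each of these is a vote. Hence
\begin{equation}\label{eq:votes}
G(\psi\circ q;p_t)\le\Gamma_t+w.
\end{equation}

\emph{Step 2: exponential weights.}
Write $b_M=|M|/a$. Split the masks of $L$ with $b_M\in[\sigma,1/\sigma]$ into at most $\lceil1/(\sigma w)\rceil$ classes, within each of which $b_M$ varies by at most $w$. Fix a class. Let $q_t$ be the average of its masks with weights proportional to $\exp(\eta\sum_{i<t}M(Z_i))$. In round $t$, the logarithm of the total weight grows by
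\[
\xi_t=\log\big(1+(e^\eta-1)q_t(Z_t)\big)\in[0,\eta].
\]
So every $M$ in the class satisfies $\eta\sum_tM(Z_t)-\log s\le\sum_t\xi_t$. Apply \eqref{eq:pixel} with $y=p_t(z)$ and $q=q_t(z)$, sum over $z$, and divide by $a$. By \eqref{eq:votes},
\[
\E[\xi_t\mid Z_1,\dots,Z_{t-1}]\le H(b_M+w)+\lambda(\Gamma_t+w)+D.
\]
Apply Hoeffding's inequality once per class. Except with probability $\lceil1/(\sigma w)\rceil e^{-2rw^2}$, every mask in every class satisfies
\begin{equation}\label{eq:weights}
\frac\eta r\sum_tM(Z_t)-\frac{C}{1+\gamma}\le Hb_M+\lambda\bar\Gamma+D+(H+\lambda+\eta)w.
\end{equation}

\emph{Step 3: the covering mask.}
If $\iou(Y,L)\ge\sigma$, let $M$ be the first mask of $L$ with $\iou(Y,M)\ge\sigma$. It lies in one of the classes and is determined by $Y$. Given $Y$, Hoeffding's inequality shows that $r^{-1}\sum_tM(Z_t)\ge\nu(1+b_M)-w$, except with probability $e^{-2rw^2}$. Since $\nu\eta\ge H$, $b_M\ge\sigma$ and $\nu(1+\sigma)=\sigma$,
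\[
\eta\nu(1+b_M)-Hb_M\ge\sigma(\eta-H).
\]
Substituting in \eqref{eq:weights} and using \eqref{eq:dual} gives
\[
\lambda(\bar\Gamma-\kappa)\ge\frac{\gamma C}{1+\gamma}-(H+\lambda+2\eta)w.
\]
Fix $w$ so that the right side is positive, and then $\beta$ so that it is at least $7\lambda\beta$.
\end{proof}

\section{Proofs of the Guarantees}

\subsection{Proof of Theorem~\ref{thm:size}}

The lists are chosen symmetrically from the inputs, so the scores $S_i=\iou(Y_i,L_i)$, $i\le n+1$, are exchangeable. Let $k=\lfloor\alpha(n+1)\rfloor$. At most $k$ scores can be strictly below the $k$-th smallest of the others. Hence $\PP(S_{n+1}<\hat\tau)\le k/(n+1)\le\alpha$.

For the remaining claims, note that $e^{-r\eps^2/8}\le\delta/s$. Apply Hoeffding's inequality given $Y$, with \eqref{eq:lin} and a union bound. For every $x$ and every list $L$ of at most $s$ masks,
\begin{equation}\label{eq:sandwich}
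\PP(\iou(Y,L)\ge\sigma\mid x)-\delta\ \le\ P_x(L\text{ fits})\ \le\ \PP(\iou(Y,L)>\tau\mid x)+\delta.
\end{equation}
Lemma~\ref{lem:loss} gives $\E\,d(X)\le\delta$, so $\E\,Q_X(L^*(X)\text{ fits})\ge1-\alpha+5\delta$. The lists $L^*(X_i)$ are therefore feasible except with probability $e^{-2n\delta^2}$. When they are, $\sum_i|L_i|\le\sum_i|L^*(X_i)|$. Taking expectations and using symmetry proves the size bound.

Given the inputs and the lists, the events $\{S_i\le\tau\}$ are independent. By \eqref{eq:sandwich}, their probabilities are at most $1-Q_{X_i}(L_i\text{ fits})+d(X_i)+\delta$. Except with probability $3e^{-n\delta^2/2}$, three things hold: the problem is feasible, the average of the $d(X_i)$ is at most $3\delta/2$, and the frequency of these events exceeds its conditional mean by at most $\delta/2$. Then at most $(n+1)(\alpha-\delta)$ scores are at most $\tau$. If $(n+1)\delta\ge1$, this number is less than $k$, so $\hat\tau>\tau$. If $(n+1)\delta<1$, the claimed bound is negative. \qed

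\subsection{Proof of Proposition~\ref{prop:fast}}

For a trajectory, put $\bar g=r^{-1}\sum_tg_t$. Under $Q_x$, the difference $\widehat G(M)-G(M;\bar g)$ is an average of martingale differences. Under the true law given $Y$, so is $\widehat G(M)-G(M;Y)$. By the choice of $r$, for any $k$ fixed masks, a deviation of $\beta$ in a specified direction in either quantity has probability at most $\delta$. Note that $s\le k$.

Say that a list \emph{hits} a trajectory if one of its masks has $G(B;\bar g)\ge\kappa+3\beta$. The decoder builds $\cB$ from the vectors $\bar g$ of $\lceil K_\beta s/\delta\rceil$ virtual trajectories. It draws $\lceil(k\log(|\cB|+1)+\log(2/\delta))/(2\delta^2)\rceil$ further virtual trajectories and greedily selects a list $\Lambda\subseteq\cB$ of at most $k$ masks to hit as many of them as possible. The cost is as stated.

Fix $x$. Let $L^*$ be an optimal list, and put $o=\PP(\iou(Y,L^*)\ge\sigma\mid x)$. By \eqref{eq:lin}, a covering mask has $G(M;Y)\ge\kappa+7\beta$. Pass to $\widehat G$, then from $P_x$ to $Q_x$, and then to $\bar g$. This gives
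\[
Q_x\Big(\max_{M\in L^*}G(M;\bar g)\ge\kappa+5\beta\Big)\ge o-2\delta-d(x).
\]
By Lemma~\ref{lem:cand}, some $\Lambda_0\subseteq\cB$ of size at most $k_0=s/\beta+1$ has expected hit probability at least $o-3\delta-d(x)$.

Each greedy step closes at least a $1/k_0$ fraction of the gap to the empirical hit frequency of $\Lambda_0$. So the final gap is at most $e^{-k/k_0}\le\delta$. Except with probability $\delta$, the empirical hit frequencies of all sublists of $\cB$ of size at most $k$ are within $\delta$ of their probabilities. Thus $\Lambda$ has expected hit probability at least $o-7\delta-d(x)$.

Now condition on $\Lambda$ and pass back to $\widehat G$, to $P_x$ and to $Y$. With probability at least $o-9\delta-2d(x)$, some $B\in\Lambda$ has $G(B;Y)\ge\kappa+\beta$. Average over $x$ and apply \eqref{eq:lin} and Lemma~\ref{lem:loss}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

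Take $K$ and $\beta$ from Lemma~\ref{lem:vote}. At input $x$, draw
\[
n_0=\lceil rK_\beta(K+1)s^Ke^{2r}\rceil
\]
virtual trajectories. Let $S$ contain all their soft masks $g_t$, and return $\Lambda=\cB(S)$. Since $\log s\le Cr$, the size and cost are as stated.

Let $L^*$ attain $\opt_s$ with nonempty lists, and let $\cV$ be the $K$-votes of $L^*(x)$. For a trajectory independent of $S$, let $E$ be the event that for some $t\le r$,
\[
\max_{B\in\Lambda}G(B;g_t)<\max_{V\in\cV}G(V;g_t)-2\beta.
\]
If the trajectory is virtual, Lemma~\ref{lem:cand} applied to each $t$ bounds the probability of $E$ by $e^{-2r}$. To pass to the true trajectory, apply the variational inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$ to $f=r\mathbf 1_E$. The law of $S$ is the same on both sides, so
\[
r\,\PP(E\mid x)\le\KL(P_x\|Q_x)+\log(1+e^{-r}).
\]
By Lemma~\ref{lem:loss}, $\PP(E)\le\Delta+e^{-r}$.

From now on the trajectory is the true one. Let $B_t$ be the first maximizer of $G(\cdot\,;g_t)$ in $\Lambda$. Outside $E$,
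\[
G(B_t;p_t)\ge\Gamma_t-2\beta-2d_t\qquad\text{for all }t.
\]
By Markov's inequality, $r^{-1}\sum_td_t\le\beta$ except with probability $\beta^{-1}\sqrt{\Delta/2}$.

The mask $B_t$ is determined by $X$, $S$, $A$ and $Z_1,\dots,Z_{t-1}$. Given these, $B_t(Z_t)-\kappa|B_t|/A$ has mean $G(B_t;p_t)$. Given $Y$ as well, it has mean $G(B_t;Y)$. Hoeffding's inequality in each of the two filtrations shows that, except with probability $2e^{-2r\beta^2}$,
\[
\frac1r\sum_tG(B_t;Y)\ge\frac1r\sum_tG(B_t;p_t)-2\beta.
\]
No union bound over $\Lambda$ is needed here.

Suppose that $\iou(Y,L^*(X))\ge\sigma$, and exclude these exceptional events and that of Lemma~\ref{lem:vote}. Then $r^{-1}\sum_tG(B_t;Y)\ge\bar\Gamma-6\beta>\kappa$. By \eqref{eq:lin}, some $B_t$ has IoU above $\tau$. For $\Delta\le1$, the excluded probability is at most $c\sqrt\Delta+ce^{-r/c}$. For $\Delta>1$ the claim is trivial. \qed

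\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

By continuity, we can choose rationals $0<\tau'<\tau$, $\sigma<\sigma'<1$ and $\rho\in(\rho_0',1)$ with
\[
I:=(1-\tau')\kl(\rho\|\theta)\le C/(1-\gamma/2).
\]
Here $\kappa',\nu',\rho_0',\theta,u,v$ are computed from $(\sigma',\tau',\rho)$ as in \eqref{eq:C} and \eqref{eq:uv}. Then $rI\le(1-\gamma/2)\log s$. Below, $o(1)$ refers to $N\to\infty$ with $s$ and $r$ fixed.

\paragraph{Construction}
Take disjoint sets $O,R\subseteq\Omega$ with $|O|=\tau'a$ and $|R|=(1-\tau')a/\kappa'$. Here $a$ is the largest integer for which they fit and all sizes below are integers, so $a$ is of order $N$. A \emph{codebook} consists of $s$ independent uniform subsets $W_1,\dots,W_s$ of $R$, each of size $\theta|R|$. Let $X$ be uniform on $T$ distinct inputs with query pixels in $O$, and give each input an independent codebook.

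Given the input and its codebook, draw $J$ uniformly from $\{1,\dots,s\}$. Let $Y$ be the union of $O$, a uniform subset of $W_J$ of density $v$, and an independent uniform subset of $R\setminus W_J$ of density $u$. Then $|Y|=a$. For $M=O\cup W_J$,
\[
\frac{|Y\cap M|}{a}=\sigma'+(1-\tau')(\rho-\rho_0'),\qquad
\frac{|M|}{a}=\sigma'+\frac{(1-\tau')(\rho-\rho_0')}{\nu'}.
\]
Thus $|Y\cap M|=\nu'(a+|M|)$, which means $\iou(Y,M)=\sigma'$. So $\opt_s=1$ for every choice of codebooks.

The model predicts area $a$ with certainty. At this area it outputs $g=1$ on $O$, $g=\kappa'$ on $R$ and $g=0$ elsewhere, whatever the clicks are. We bound the coverage and the excess loss on average over codebooks. By Markov's inequality, some choice of codebooks makes both at most three times these bounds.

\paragraph{Coverage}
Suppose the decoder uses $n$ labeled examples. Except with probability $n/T$, the test input is not among them. In that case $Y$ is independent of the returned list, and $Y\cap R$ is a uniform subset of $R$ of density $\kappa'<\kappa$. Every fixed mask $M$ then satisfies
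\[
\E\,G(M;Y)\le(1-\kappa)\tau'=\kappa-(1-\kappa)(\tau-\tau').
\]
By Hoeffding's inequality without replacement, $G(M;Y)>\kappa$ has probability at most $\exp(-2a(1-\kappa)^2(\tau-\tau')^2)$. This is at most $e^{-2N/c}$ for large $c$. A union bound over the list, with $T$ large, bounds the average coverage by $2e^{-N/c}$.

\paragraph{Excess loss}
Consider an observer who knows the codebook and sees a transcript that reveals the labels of a bounded number of pixels. Assume that, given $J$ and the transcript, $Y$ is uniform among the allowed masks with these labels. The first $t-1$ clicks form such a transcript, because they are equally likely under all masks of area $a$ that contain them.

Let $\omega$ be the posterior law of $J$, and let $p$ be the posterior mean of $Y$. At unrevealed pixels $z\in R$, uniformly,
\[
p(z)-\kappa'=(v-u)\sum_j\omega_j\,(W_j(z)-\theta)+o(1).
\]
The inner products $|R|^{-1}\sum_{z\in R}(W_j(z)-\theta)(W_{j'}(z)-\theta)$ are bounded by $1$ in absolute value. For $j\ne j'$ they tend to $0$ in probability. Hence
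\[
\E\,\frac1{|R|}\sum_{z\in R}(p(z)-\kappa')^2\le\E\sum_j\omega_j^2+o(1)=\E\,\omega_J+o(1).
\]
Let $Q$ be a reference law for the transcript, and let $\ell_j$ be the density of its law given $J=j$ with respect to $Q$. Then $\omega_j=\ell_j/\sum_i\ell_i$. For any $h>0$,
\[
\E\big[\omega_J\mathbf 1\{\ell_J\le h\}\big]=\frac1s\,\E_Q\sum_j\omega_j\ell_j\mathbf 1\{\ell_j\le h\}\le\frac hs.
\]
Therefore
\begin{equation}\label{eq:converse}
\E\,\frac1{|R|}\sum_{z\in R}(p(z)-\kappa')^2\le\PP(\ell_J>h)+\frac hs+o(1).
\end{equation}

For the first $t-1$ clicks, let $Q$ draw them independently from $g/a$. The true clicks are distinct except with probability $r^2/a$. When they are distinct, $\ell_J\le\prod_{i<t}f(Z_i)$, where $f$ equals $1$ on $O$, $v/\kappa'$ on $W_J$, and $u/\kappa'$ on $R\setminus W_J$. The clicks fall in these three sets independently, with probabilities $\tau'$, $(1-\tau')\rho$ and $(1-\tau')(1-\rho)$. So the variables $\log f(Z_i)$ are IID with mean $I$, in an interval of length $\log(v/u)$.

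Take $h=s^{1-\gamma/4}$. Since $rI\le(1-\gamma/2)\log s$ and $r\le(\log s)/C$, Hoeffding's inequality gives
\[
\PP(\ell_J>h)\le s^{-\gamma^2C/(8\log^2(v/u))}+o(1).
\]
Finally, $\kl(p\|\kappa')\le(p-\kappa')^2/(\kappa'(1-\kappa'))$ and $|R|/a\le1/\kappa'$, and the model is exact for the area and outside $R$. So \eqref{eq:converse} bounds the average of $\Delta$ by $cs^{-1/c}$ for large $N$. Enlarging $c$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:adaptive}}

Use the same construction with $\rho=1/2$, $\tau-\tau'\le\eps$ and $\sigma'-\sigma\le\eps$. For small $\eps$ this choice is allowed, and $u$, $v$ and $\kappa'$ all equal $\kappa+O(\eps)$, with constants depending only on $\tau$. The value of $\opt_s$ and the coverage bound are unchanged. It remains to bound the excess loss.

Implement each round of the sampler by reading the pixels of $U$ in random order until one disagrees with $M$. Labels outside $R$ are deterministic. Let the transcript consist of the sampler's random choices and the first $k$ distinct pixels read in $R$, with their labels. If the sampler finishes earlier, read further pixels in a fixed order. This transcript satisfies the assumption behind \eqref{eq:converse}.

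Let $Q$ give the pixels independent Bernoulli$(\kappa')$ labels. Given $J$ and the past, each new label has mean $\mu=u+o(1)$ or $\mu=v+o(1)$. It multiplies $\ell_J$ by a factor whose conditional mean is
\[
1+\frac{(\mu-\kappa')^2}{\kappa'(1-\kappa')}\le1+c_1\eps^2,
\]
where $c_1$ depends only on $\tau$. Take $k=\lfloor(\log s)/(2c_1\eps^2)\rfloor$, so that $\E\,\ell_J\le\sqrt s$. With $h=s^{3/4}$, the right side of \eqref{eq:converse} is at most $2s^{-1/4}+o(1)$.

Each new pixel read by the sampler ends the current round with conditional probability at least $\kappa/3$. For large $c_\tau$, the hypothesis gives $r\le k\kappa/6$. So the sampler needs more than $k$ new pixels with probability at most $e^{-k\kappa^2/18}\le cs^{-1/c}$. This event is determined by the transcript. When it occurs, reveal all of $Y$ to the observer, which adds at most its probability to \eqref{eq:converse}.

The observer now knows all the prompts. By conditional Jensen's inequality, the same bound holds with $p_t$ in place of $p$ for every $t$. As before, the average of $\Delta$ is at most $cs^{-1/c}$ for large $N$. \qed

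\end{document}
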